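\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,enumitem,tcolorbox,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sfW}{\mathsf{W}}
\newcommand{\slot}{{\,\cdot\,}}
\newcommand{\push}{_{\#}}
\newcommand{\ep}{\varepsilon}
\newcommand{\defeq}{\coloneqq}

\title{A Short Proof of Universal Approximation by Pushforwards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

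\begin{abstract}
A pushforward model acts on a probability measure by moving each sample with a continuous map that may depend on the measure itself. Furuya, Nelsen, and Cole proved that these models approximate every continuous measure-to-measure operator, uniformly in the $p$-Wasserstein distance, on any compact family that satisfies their uniform level set condition. We give a one-page proof of this theorem from textbook facts. The approximating map runs through finitely many fixed loops and spends a softmax-weighted amount of time on each. Its output law is exactly a mixture, so one convexity inequality bounds the error. The proof needs no uniform tail estimate, no partition of the output space, and no mollification. It applies equally to varying source measures and to outputs in a separable Banach space. Separately, we show that in dimension two or higher the level set condition cannot be weakened to the absence of atoms.
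\end{abstract}

\section{Introduction}

Bayesian updating, mean-field evolution, and many other operations take one probability distribution to another. A transformer does this in a particular way: it moves each token $x$ to a point $G(\mu,x)$ that depends on the distribution $\mu$ of all tokens \citep{furuya2024}. The resulting operator $\mu\mapsto G(\mu,\slot)\push\mu$ is called a \emph{pushforward model}.

\citet[Theorem~3.6]{fnc2026} showed that continuous pushforward models are universal on compact families of inputs that satisfy a level set condition. Their proof truncates the output measures, discretizes them, represents the result by a step function, and mollifies that function. Each stage must be continuous in $\mu$, and each error must be uniform in $\mu$. This suggests a question.

\begin{tcolorbox}
\centering
\textbf{Can one approximate finitely many output measures separately, and then join the approximations by an exact formula?}
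\end{tcolorbox}

We show that one can. Every probability measure with finite $p$-th moment is close to the law of a loop based at the origin and evaluated at a uniformly random time. Loops with a common base point can be run one after another without a jump. If the $i$-th loop is run for time $w_i$, the law of the whole path is exactly the mixture of the individual laws with weights $w_i$. Thus the loops can stay fixed while their durations vary with $\mu$. Choosing the durations by a softmax keeps them positive and gives almost all of the time to loops whose laws are near the desired output. The level set condition supplies the uniformly random time.

\paragraph{Related work.}
The theorem and its hypothesis are due to \citet{fnc2026}, and theirs is the only earlier proof that we know. We keep two of their ideas: ranking a sample by a scalar function to obtain a uniform variable, and dividing $[0,1]$ according to cumulative weights. We do not invoke any of their lemmas. \citet{cole2026} apply the result to transformers with sampled inputs. \citet{furuya2025} and \citet{lavenant2026} study exact representations of operators that do not split atoms.

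The other ingredients also have precedents. Curves that carry a one-dimensional distribution close to a single target appear in the theory of generative networks \citep{bailey2018,perekrestenko2021,yang2021}. Softmax mixtures of fixed measures are used to approximate measure-valued maps by \citet{kratsios2021} and \citet{wang2026}, whose approximants output the mixture directly. Concatenation of based loops with variable durations is a standard device in homotopy theory \citep{may1972}. Our contribution is to use this device to realize a varying mixture as a jointly continuous pushforward.

\citet{blackwell1983} and \citet{popova2023} construct transport maps that have exactly prescribed laws and depend continuously on a parameter in an almost-everywhere sense. The problem here requires joint continuity at every point.

\paragraph{Contributions.}
The paper has one main contribution and two complements.
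\begin{enumerate}[label={(C\arabic*)},leftmargin=*]
\item \textbf{A short proof of universality.}
We prove the theorem of \citet{fnc2026} for all $p$, $d$, and $d'$ under the original hypothesis (Theorem~\ref{thm:main}). The complete argument is in Section~\ref{sec:universal}.
\item \textbf{More general sources and outputs.}
The same argument covers weakly continuous source measures on a separable metric space and output measures on a separable Banach space (Corollary~\ref{cor:source}).
\item \textbf{An obstruction without atoms.}
For $d\ge2$, universality fails on an explicit compact family of atomless measures (Proposition~\ref{prop:obstruction}). This result is not used in (C1) or (C2).
\end{enumerate}

\paragraph{Notation.}
Throughout, $1\le p<\infty$ and $d,d'\in\mathbb N$. We write $\cP(X)$ for the Borel probability measures on $X$ and $\cP_p(X)$ for those with finite $p$-th moment. The latter space carries the Wasserstein metric $\sfW_p$, where $\sfW_p^p(\mu,\nu)$ is the infimum of $\int|x-y|^p\,\pi(dx,dy)$ over couplings $\pi$ of $\mu$ and $\nu$. The image of $\mu$ under a map $f$ is $f\push\mu$, and $\cC(X,Y)$ is the set of continuous maps from $X$ to $Y$. The uniform distribution on $[0,1]$ is denoted by $\lambda$.

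\section{The pushforward approximation problem}\label{sec:problem}

We first state the problem and explain why the inputs must be restricted.

\subsection{Uniform approximation on a compact family}

Let $K\subset\cP_p(\R^d)$ be nonempty and compact. Given $F\in\cC(K,\cP_p(\R^{d'}))$ and $\ep>0$, the task is to find $G\in\cC(K\times\R^d,\R^{d'})$ with
\begin{equation}\label{eq:goal}
\sup_{\mu\in K}\sfW_p\bigl(G(\mu,\slot)\push\mu,F(\mu)\bigr)<\ep.
\end{equation}

\subsection{Obstructions with and without atoms}

A map sends a Dirac mass to a Dirac mass, so \eqref{eq:goal} can be impossible when the inputs have atoms \citep[Section~2.2]{fnc2026}. Excluding atoms is enough when $d=1$, since Assumption~\ref{ass:level} below then holds with $\varphi(\mu,x)=x$ \citep[Example~3.3]{fnc2026}. In higher dimensions it is not enough.

\begin{proposition}\label{prop:obstruction}
For $d\ge2$, there is a compact set $K\subset\cP_p(\R^d)$ of atomless measures with the following property: for every $G\in\cC(K\times\R^d,\R)$, some $\mu\in K$ makes $G(\mu,\slot)\push\mu$ a Dirac mass. In particular, no such $G$ satisfies \eqref{eq:goal} for $F\equiv\frac12(\delta_{-1}+\delta_1)$ and $\ep=1$.
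\end{proposition}

The proof is a fixed point argument, given in Appendix~\ref{app:obstruction}.

\section{Universal approximation by concatenated loops}\label{sec:universal}

This section recalls the hypothesis of the theorem and then proves the theorem in full.

\subsection{Uniform level set condition}

The following is Assumption~3.1 of \citet{fnc2026}.

\begin{assumption}\label{ass:level}
The set $K\subset\cP_p(\R^d)$ is $\sfW_p$-compact, and some $\varphi\in\cC(K\times\R^d,\R)$ satisfies
\[
\lim_{r\downarrow0}\,\sup_{\mu\in K}\,\sup_{t\in\R}\,
\mu\bigl(\{x\colon|\varphi(\mu,x)-t|\le r\}\bigr)=0.
\]
\end{assumption}

We use this limit only through its immediate consequence
\begin{equation}\label{eq:null}
\mu\bigl(\{x\colon\varphi(\mu,x)=t\}\bigr)=0
\quad\text{for all }\mu\in K\text{ and }t\in\R.
\end{equation}

\subsection{Main result}

We need two elementary inequalities. For maps $f,g\in L^p(\rho)$ and a probability vector $(w_i)$,
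\begin{align}
\sfW_p(f\push\rho,g\push\rho)&\le\|f-g\|_{L^p(\rho)},\label{eq:lp}\\
\sfW_p^p\Bigl(\sum_i w_i\nu_i,\nu\Bigr)&\le\sum_i w_i\,\sfW_p^p(\nu_i,\nu).\label{eq:convex}
\end{align}
The first comes from the coupling $(f,g)\push\rho$. The second holds because, if $\pi_i$ couples $\nu_i$ with $\nu$, then $\sum_iw_i\pi_i$ couples $\sum_iw_i\nu_i$ with $\nu$.

\begin{theorem}[\citealp{fnc2026}]\label{thm:main}
Suppose that Assumption~\ref{ass:level} holds. For every $F\in\cC(K,\cP_p(\R^{d'}))$ and every $\ep>0$, some bounded continuous map $G\colon K\times\R^d\to\R^{d'}$ satisfies
\[
\sup_{\mu\in K}\sfW_p\bigl(G(\mu,\slot)\push\mu,F(\mu)\bigr)<\ep.
\]
\end{theorem}

\begin{proof}
Call a continuous map $g\colon\R\to\R^{d'}$ a \emph{loop} if it vanishes outside $(0,1)$, and call $g\push\lambda$ its \emph{law}.

\medskip
\noindent\textbf{Step 1 (Choose the loops).}
Laws of loops are dense in $\cP_p(\R^{d'})$, by two applications of \eqref{eq:lp}. First, every $\nu\in\cP_p(\R^{d'})$ is a limit of finitely supported measures, because the identity map is an $L^p(\nu)$-limit of simple functions. Second, a finitely supported measure equals $f\push\lambda$ for a step function $f$ on $[0,1]$, and $f$ is an $L^p(\lambda)$-limit of loops (replace the indicator of each interval by a trapezoid supported in it). Since $F(K)$ is compact, there are therefore loops $g_1,\dots,g_n$, with laws $\nu_1,\dots,\nu_n$, such that the continuous functions $c_i(\mu)\defeq\sfW_p^p(\nu_i,F(\mu))$ satisfy
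\[
c_*\defeq\min_i c_i<\ep^p/2\quad\text{on }K.
\]

\noindent\textbf{Step 2 (Choose their durations).}
Put $\beta\defeq n/\ep^p$ and $w_i\defeq e^{-\beta c_i}/\sum_je^{-\beta c_j}$. These functions on $K$ are continuous, strictly positive, and sum to one. Since $w_i\le e^{-\beta(c_i-c_*)}$ and $te^{-\beta t}\le1/(e\beta)$ for $t\ge0$,
\begin{equation}\label{eq:softmax}
\sum_{i=1}^n w_ic_i=c_*+\sum_{i=1}^n w_i(c_i-c_*)
\le\frac{\ep^p}{2}+\frac{n}{e\beta}
=\Bigl(\frac12+\frac1e\Bigr)\ep^p.
\end{equation}

\noindent\textbf{Step 3 (Use the rank of a sample as the time).}
Define
\[
H(\mu,x)\defeq\mu\bigl(\{z\colon\varphi(\mu,z)\le\varphi(\mu,x)\}\bigr).
\]
Let $Z\sim\mu$. By \eqref{eq:null}, the distribution function of $\varphi(\mu,Z)$ is continuous. Evaluating it at $\varphi(\mu,Z)$ gives $H(\mu,Z)$, so $H(\mu,Z)\sim\lambda$ by the probability integral transform.

To see that $H$ is continuous, let $(\mu_k,x_k)\to(\mu,x)$ and $Z_k\sim\mu_k$. Then $Z_k\to Z$ in distribution. Hence $(\mu_k,x_k,Z_k)\to(\mu,x,Z)$ in distribution, since the first two coordinates are deterministic. By the continuous mapping theorem, $D_k\defeq\varphi(\mu_k,Z_k)-\varphi(\mu_k,x_k)$ converges in distribution to $D\defeq\varphi(\mu,Z)-\varphi(\mu,x)$. As $\PP(D=0)=0$ by \eqref{eq:null},
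\[
H(\mu_k,x_k)=\PP(D_k\le0)\to\PP(D\le0)=H(\mu,x).
\]

\noindent\textbf{Step 4 (Run the loops in succession).}
Put $s_0\defeq0$ and $s_i\defeq w_1+\dots+w_i$, and define
\begin{equation}\label{eq:G}
G(\mu,x)\defeq\sum_{i=1}^n g_i\biggl(\frac{H(\mu,x)-s_{i-1}(\mu)}{w_i(\mu)}\biggr).
\end{equation}
This map is bounded, and it is continuous because every $w_i$ is positive. For $Z\sim\mu$, the event $s_{i-1}(\mu)<H(\mu,Z)<s_i(\mu)$ has probability $w_i(\mu)$. Conditionally on this event, the argument of $g_i$ has law $\lambda$ and all the other summands vanish. Therefore
\begin{equation}\label{eq:mixture}
G(\mu,\slot)\push\mu=\sum_{i=1}^n w_i(\mu)\,\nu_i.
\end{equation}
Now \eqref{eq:convex} and \eqref{eq:softmax} give
\[
\sup_{\mu\in K}\sfW_p^p\bigl(G(\mu,\slot)\push\mu,F(\mu)\bigr)
\le\Bigl(\frac12+\frac1e\Bigr)\ep^p<\ep^p.\qedhere
\]
\end{proof}

\begin{remark}[Comparison with the original proof]
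The table lists the parts of the proof in Appendix~B.4 of \citet{fnc2026} and what takes their place.
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.52\linewidth}p{0.42\linewidth}@{}}
\toprule
Original proof & Present proof\\
\midrule
Truncation of the outputs, with uniform integrability of $p$-th moments (their Lemma~B.2)
& Not needed\\
A net of a Euclidean ball, a partition of unity on it, and an associated coupling
& A finite cover of $F(K)$ and the bound \eqref{eq:softmax}\\
Mollification of a step function with moving jumps, and an estimate of the transition regions
& The exact identity \eqref{eq:mixture}\\
Continuity of $H$ by smoothed distribution functions, tightness, and a uniform limit (their Lemma~B.3)
& The continuous mapping theorem, applied to $D_k$\\
\bottomrule
\end{tabular}
\end{center}
The main saving comes from the order of the operations. Step~1 approximates one measure at a time, so its choices need not be uniform or continuous in $\mu$. Dependence on $\mu$ enters afterward, through formulas that need no smoothing. We make no claim of efficiency: $n$ is the size of a cover in Wasserstein space and may far exceed the number of points in the original net.
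\end{remark}

\begin{remark}[A prescribed bound on $G$]
Remark~3.7 of \citet{fnc2026} also controls the error under the constraint $|G|\le R$. This follows from Theorem~\ref{thm:main}. Let $\Pi_R$ be the projection onto the closed ball of radius $R$ about the origin. Since $\Pi_R$ is $1$-Lipschitz, the triangle inequality and \eqref{eq:lp} show that the error of $\Pi_R\circ G$ is at most
\[
\ep+\sup_{\nu\in F(K)}\Bigl(\int_{\{|y|>R\}}|y|^p\,\nu(dy)\Bigr)^{1/p},
\]
where $\ep>0$ is arbitrary.
\end{remark}

\section{Applications to transformer architectures}\label{sec:applications}

We describe how the proof fits the two applications given by \citet{fnc2026}.

\subsection{Measure-theoretic transformers}

Their Theorem~4.4 states that, under Assumption~\ref{ass:level}, the map in \eqref{eq:goal} can be taken to be a deep transformer. Its proof starts from any bounded continuous $G$ that achieves error $\ep/2$, and approximates $G$ using \citet{furuya2024}. The map \eqref{eq:G} can serve as this starting point. We do not alter or reprove the rest of that deduction.

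\subsection{Varying source measures}

In cross-attention, the measure that is transported may differ from the measure that provides the context. Our proof never uses that the two agree, nor that balls in the output space are compact.

\begin{corollary}\label{cor:source}
Let $K$ be a compact metric space, $X$ a separable metric space, and $Y$ a separable Banach space. Let $\eta\colon K\to\cP(X)$ be weakly continuous. Suppose that some $\varphi\in\cC(K\times X,\R)$ makes $\varphi(\theta,\slot)\push\eta(\theta)$ atomless for every $\theta\in K$. Then, for every $F\in\cC(K,\cP_p(Y))$ and $\ep>0$, some bounded $G\in\cC(K\times X,Y)$ satisfies
\[
\sup_{\theta\in K}\sfW_p\bigl(G(\theta,\slot)\push\eta(\theta),F(\theta)\bigr)<\ep.
\]
\end{corollary}

Appendix~\ref{app:source} records the substitutions. The case $K\subset\cP_p(\R^d)$, $X=\R^m$, and $Y=\R^{d'}$ contains Corollary~4.6 of \citet{fnc2026}.

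\section{Conclusion}

Universality of pushforward models follows from three facts: laws of loops are dense, concatenation of loops mixes their laws, and the rank of a sample is a uniform variable that depends continuously on the sample and the measure. The level set condition is used only for the last fact, and Proposition~\ref{prop:obstruction} shows that absence of atoms cannot replace it. We do not settle the question of \citet{fnc2026} of whether the condition is necessary for universality.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system.

\appendix

\section{Proof of Proposition~\ref{prop:obstruction}}\label{app:obstruction}

We use the Kakutani--Fan--Glicksberg theorem \citep{fan1952,glicksberg1952}. It states that, if $K$ is a nonempty compact convex subset of a Hausdorff locally convex space and a set-valued map $\Phi$ from $K$ to $K$ has a closed graph and nonempty convex values, then $\mu\in\Phi(\mu)$ for some $\mu\in K$. The crossing argument in Step~2 is an elementary relative of the Hex theorem \citep{gale1979}. Selecting one level of each function on the square, continuously in the function, is an idea familiar from the quasi-states of \citet{aarnes1991}.

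\begin{proof}
\textbf{Step 1 (Define the family).}
Regard $S\defeq[0,1]^2$ as a subset of a coordinate plane in $\R^d$, and let
\[
K\defeq\{\mu\in\cP(S)\colon\mu(B)\le2r\text{ for every }r>0\text{ and every open ball }B\text{ of radius }r\}.
\]
This set is convex and its elements are atomless. It contains every measure on $S$ that has $\lambda$ as one of its two marginals. It is weakly closed by the portmanteau theorem. Since $S$ is compact, $\cP(S)$ is weakly compact and $\sfW_p$ induces its weak topology. Thus $K$ is $\sfW_p$-compact.

\medskip
\noindent\textbf{Step 2 (Find a level set that carries an element of $K$).}
For $f\in\cC(S,\R)$, put
\[
m(f)\defeq\max_{a\in[0,1]}\min_{b\in[0,1]}f(a,b)
\quad\text{and}\quad L\defeq\{f=m(f)\}.
\]
Every vertical segment $\{a\}\times[0,1]$ contains a point where $f\le m(f)$, and on one of these segments $f\ge m(f)$ throughout. Suppose that some vertical segment misses $L$. By the intermediate value theorem, $f<m(f)$ on all of it. Every horizontal segment $[0,1]\times\{b\}$ then contains a point where $f<m(f)$ and a point where $f\ge m(f)$, and so meets $L$. Hence $L$ meets all vertical segments or all horizontal segments.

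In the first case, $b(a)\defeq\min\{b\colon(a,b)\in L\}$ is lower semicontinuous, and hence Borel, because $L$ is compact. The image of $\lambda$ under $a\mapsto(a,b(a))$ has first marginal $\lambda$, so it belongs to $K$, and it gives full mass to $L$. The second case is symmetric.

\medskip
\noindent\textbf{Step 3 (Take a fixed point).}
Given $G\in\cC(K\times\R^d,\R)$, let $f_\mu\defeq G(\mu,\slot)|_S$. The map $\mu\mapsto f_\mu$ is continuous in the supremum norm because $K\times S$ is compact, and $m$ is $1$-Lipschitz in that norm. Therefore
\[
J(\mu,\nu)\defeq\int_S|f_\mu-m(f_\mu)|\,d\nu
\]
is continuous on $K\times K$ and affine in $\nu$. It follows that $\Phi(\mu)\defeq\{\nu\in K\colon J(\mu,\nu)=0\}$ has a closed graph and convex values. These values are nonempty by Step~2. The fixed point theorem, applied in the space of finite signed measures on $S$ with the weak-$*$ topology, gives $\mu\in K$ with $J(\mu,\mu)=0$. That is, $G(\mu,\slot)\push\mu=\delta_t$ for $t\defeq m(f_\mu)$. Finally,
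\[
\sfW_p\bigl(\delta_t,\tfrac12(\delta_{-1}+\delta_1)\bigr)\ge\tfrac12|t+1|+\tfrac12|t-1|\ge1.\qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:source}}\label{app:source}

\begin{proof}
We follow the proof of Theorem~\ref{thm:main}, using loops with values in $Y$. For Step~1, let $y_1=0,y_2,\dots$ be dense in $Y$, and let $T_k(y)$ be the first point among $y_1,\dots,y_k$ that is nearest to $y$. Then $T_k$ is a simple Borel map, $T_k(y)\to y$, and $\|T_k(y)-y\|\le\|y\|$. By dominated convergence, $T_k$ tends to the identity in $L^p(\nu)$ for every $\nu\in\cP_p(Y)$. The rest of Steps~1 and~2 is unchanged.

In Step~3, set
\[
H(\theta,x)\defeq\eta(\theta)\bigl(\{z\in X\colon\varphi(\theta,z)\le\varphi(\theta,x)\}\bigr),
\]
and take $Z\sim\eta(\theta)$ and $Z_k\sim\eta(\theta_k)$. That step uses only that $\varphi$ is continuous, that $\varphi(\theta,Z)$ has no atoms, and that $Z_k\to Z$ in distribution when $\theta_k\to\theta$. All three hold by hypothesis. Step~4 then gives $G(\theta,\slot)\push\eta(\theta)=\sum_iw_i(\theta)\nu_i$ and the same error bound.
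\end{proof}

\end{document}
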